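# Bipartite Correlation Clustering – Estimating Agreements with Interaction and Entanglement

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Bipartite Correlation Clustering* (BCC), the edges of a bipartite graph carry signs, and a clustering is scored by the number of signs it agrees with. Approximation schemes for this objective compress the graph and then search the compressed instance. We show that compression by random sampling is essentially optimal, even among interactive and quantum methods, and even if only the optimal value is sought.

Suppose that the edges of an $n\times n$ instance are divided between two parties. For small $\delta$, estimating the optimum within a factor $1\pm\delta$ takes $\Theta(n\delta^{-2}\log(1+\delta^2n))$ bits of communication, whatever the number of rounds and the bound $k\ge2$ on the number of clusters. On complete graphs it takes $\Omega(\min\{n^2,\delta^{-4}\})$ bits. For fixed $k$, we obtain tight bounds at every density.

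Further, quantum communication and entanglement save at most a factor $\mathrm{polylog}(1/\delta)$. On general graphs with $n\ge\delta^{-2}\mathrm{polylog}(1/\delta)$ they save only a constant factor. The same lower bounds hold for Max-Cut. In particular, estimating dense Max-Cut takes $\tilde\Omega(\delta^{-4})$ quantum queries, so it admits no polynomial quantum speedup in queries.

## 1 Introduction

An instance of BCC is a bipartite graph $G=(U,V,E)$ whose edges are labeled '+' or '−'. A clustering *agrees* with a '+' edge that lies inside a cluster, and with a '−' edge that does not. MaxAgree asks for the largest number of agreements, and $k$-BCC allows at most $k$ clusters.

Asteris, Kyrillidis, Papailiopoulos and Dimakis [3] wrote MaxAgree as a bilinear maximization and derived an efficient approximation scheme for complete, and more generally dense, graphs. To reach accuracy $\delta$, they keep $\Theta(\delta^{-2})$ singular vectors of the bi-adjacency matrix and search their span. Sampling schemes for dense problems follow the same outline [1, 6, 19].

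All these methods prepare for every clustering at once, which may seem wasteful. Evaluating one clustering takes only $O(\delta^{-2})$ random edges, or $O(\delta^{-1})$ quantum queries. An adaptive algorithm could hope to find the promising directions first and examine only those, as the power method does for eigenvalues. We prove that no such algorithm exists. About $\delta^{-2}$ unrelated clusterings can be stored in the leading singular space, in such a way that the optimum cannot be estimated without learning a constant fraction of their bits.

**Our contributions.** Let $|U|=|V|=n$ and $|E|\ge\alpha n^2$. Thus $\alpha=1$ describes complete graphs and $\alpha=0$ arbitrary ones. Define

$$N=\min\{n,\ \alpha^{-1}\delta^{-2}\},\qquad \Phi(N,\delta)=N\delta^{-2}\log(1+\delta^2N).$$

1. *Randomized protocols.* If two parties share the edges, estimating MaxAgree requires $\Omega(\Phi(N,\delta))$ bits with any number of rounds (Theorem 3). One message of samples matches this for fixed $k$, and for all $k$ when $N=n$. In the remaining cases it is within a factor $O(\log^2(1/\delta))$ (Theorem 1).
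2. *Quantum protocols.* The same lower bound holds for qubits with unlimited entanglement when $\delta^2N\ge\mathrm{polylog}(1/\delta)$. It always holds up to a factor $\mathrm{polylog}(1/\delta)$ (Theorem 4).
3. *Other problems and models.* Both bounds extend to Max-Cut (Theorem 5). They imply lower bounds for multi-pass streaming, matrix–vector products and quantum queries.

All the results are unconditional. The lower bounds rest on one reduction, described in Sec. 3.

### 1.1 Related work

The closest results concern Max-Cut. Bender and Krauthgamer [6] showed that $O(\delta^{-2})$ sampled vertices determine its value to within $\delta n^2$, improving on [1, 19]. They also treat sparser graphs and more parts. Our upper bound adapts their contraction argument and is included to show tightness. He [20] proved that $\Theta(\delta^{-4})$ non-adaptive queries are needed, and $\Omega(\delta^{-3})$ adaptive ones.

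On general graphs, tight bounds are known for sketches that preserve *all* cuts [2, 12]. Liu, Nguyen, Singer and Woodruff [24] proved an $\Omega(\Phi(n,\delta))$ space bound for one-pass algorithms that *output a cut*, and a bound for deterministic estimation of the value. For randomized estimation, Kapralov and Krachun [22] proved an $\Omega(n)$ bound in one pass. Fei, Minzer and Wang [15] proved $\Omega(n/p)$ bounds in $p$ passes for many constraint satisfaction problems, which pass to Max-Cut with small constant $\delta$ by local gadgets. Table 1 compares these results with ours.

| Ref. | Output | Model | Graphs | Lower bound |
|---|---|---|---|---|
| [20] | value | non-adaptive queries | dense | $\delta^{-4}$ |
| [20] | value | adaptive queries | dense | $\delta^{-3}$ |
| [24] | cut | one pass | general | $\Phi(n,\delta)$ |
| [15] | value | $p$ passes | general | $n/p$ |
| Ours | value | interactive communication | any density | $\Phi(N,\delta)$ |
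| Ours | value | quantum communication | any density | $\Phi(N,\delta)/\mathrm{polylog}(1/\delta)$ |

*Table 1: Lower bounds, up to constants. Earlier results concern Max-Cut. Ours hold for Max-Cut, $k$-BCC and BCC.*

Several ingredients of our proofs are borrowed. The storage matrix is a sparse, bounded variant of Hopfield's associative memory [21], analyzed with a weak form of the Friedgut–Kalai–Naor theorem [17]. The verifier matrix uses the random embedding of $\ell_2$ into $\ell_1$ [16]. Sparse parities are a standard source of hardness [8, 15], and passing from discrepancy to information follows the idea of [9]. The quantum argument combines the generalized discrepancy method [23, 30] with the secret-sharing view of approximate degree [7]. That short certificates are compatible with nearly linear quantum query complexity is known from [4, 11].

## 2 Estimating Agreements as a Bilinear Problem

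**The model.** The edges of a simple signed graph with $|U|=|V|=n$ and $|E|\ge\alpha n^2$ are divided arbitrarily between Alice and Bob. Let $\mathrm{OPT}_k$ be the maximum number of agreements with at most $k\ge2$ clusters. The case $k=2n$ is unconstrained BCC.

Bob must output a number within $\delta\cdot\mathrm{OPT}_k$ of $\mathrm{OPT}_k$, with probability at least $2/3$. Let $\mathsf R$ be the least number of bits that suffices with shared randomness, and $\mathsf Q$ the least number of qubits with shared entanglement.

Logarithms are binary, $H$ is the binary entropy function, and $\odot$ is the entrywise product. Distances between strings are relative Hamming distances. For a real matrix $\mathbf A$, let

$$\|\mathbf A\|_\square=\max_{x,y}x^\top\mathbf Ay=\max_x\|\mathbf A^\top x\|_1,$$

where $x,y$ range over sign vectors. The bi-adjacency matrix $\mathbf B$ has entries in $\{0,\pm1\}$. An *assignment matrix* has $k$ columns, a single 1 in each row, and zeros elsewhere.

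**Lemma 1.** *With $\mathbf X,\mathbf Y$ ranging over assignment matrices,*
$$\mathrm{OPT}_k=|E^-|+\max\mathrm{Tr}(\mathbf X^\top\mathbf B\mathbf Y)\ge|E|/2.$$
*Moreover, $|\mathrm{Tr}(\mathbf X^\top\mathbf A\mathbf Y)|\le\|\mathbf A\|_\square$ for every real $\mathbf A$.*

*Proof.* The first part is as in [3]. The trace counts '+' edges minus '−' edges inside clusters, and the clusterings $\{U\cup V\}$ and $\{U,V\}$ have $|E|$ agreements between them. For the second part, $\mathbf X\mathbf Y^\top=\mathbb E[(\mathbf X\epsilon)(\mathbf Y\epsilon)^\top]$ for a uniform $\epsilon\in\{\pm1\}^k$. ∎

The next estimate serves both the upper and the lower bounds. Its proof is in Appendix C.

**Lemma 2.** *Let $v_1,\dots,v_m$ be independent copies of a finitely supported random vector $v$. Let $\phi:\mathbb R^k\to\mathbb R$ be 1-Lipschitz in the Euclidean norm. For a set $\mathcal Y$ of matrices with $k$ columns, put*
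$$\mathrm{dev}=\sup_{\mathbf Y\in\mathcal Y}\Big|\frac1m\sum_i\phi(\mathbf Y^\top v_i)-\mathbb E\,\phi(\mathbf Y^\top v)\Big|.$$

1. *If all rows of all $\mathbf Y\in\mathcal Y$ have $\ell_1$-norm at most 1, then $\mathbb E\,\mathrm{dev}\le8\sqrt{\ln(2k)/m}\,\sum_j\sqrt{\mathbb E\,v(j)^2}$.*
2. *If $k=1$ and $\mathcal Y$ is the Euclidean unit ball, then $\mathbb E\,\mathrm{dev}\le6\sqrt{\mathbb E\|v\|_2^2/m}$.*

**Theorem 1.** *(Sampling.) Let $k'=\min\{k,\lceil8/\delta\rceil\}$. With a single message,*
$$\mathsf R=O\big(\Phi(\min\{n,\ \alpha^{-1}\delta^{-2}\log k'\},\delta)\big).$$

*Proof.* We first achieve additive error $\delta|E|/16$, with probability $0.9$, at cost $O(\Phi(n,\delta))$. If $n\le\delta^{-2}$, Alice sends her whole matrix. Otherwise she sends her numbers of '+' and '−' edges and a multiset of $t=\Theta(n\delta^{-2})$ independent uniform samples of her edges. This takes
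$$\log\binom{2n^2+t}{t}+O(\log n)=O(\Phi(n,\delta))$$
bits. By Hoeffding's inequality and a union bound over $4^n$ pairs of sign vectors, the rescaled sample is within $\delta|E|/16$ of her matrix in $\|\cdot\|_\square$. Lemma 1 then applies.

Next, let $\alpha'=|E|/n^2$. Merging clusters at random into $k'$ groups shows that $\mathrm{OPT}_{k'}\ge\mathrm{OPT}_k-\delta|E|/8$. Let $G'$ be given by $N'$ rows and $N'$ columns of $\mathbf B$, sampled publicly with replacement.

Apply Lemma 2(1) with $\phi$ the largest coordinate, first to the rows and then to the columns. By concavity of the square root, the bilinear maximum divided by the number of pairs changes by $O(\sqrt{\alpha'\log k'/N'})$ in expectation. The densities of edges and of '−' edges in $G'$ have variance $O(\alpha'/N')$. So for a suitable $N'=O(\alpha^{-1}\delta^{-2}\log k')$, with probability $0.9$ the graph $G'$ has density at most $2\alpha'$ and
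$$\big|\mathrm{OPT}_{k'}(G')/N'^2-\mathrm{OPT}_{k'}(G)/n^2\big|\le\delta\alpha'/8.$$
Running the first protocol on $G'$ and rescaling gives total error at most $3\delta|E|/8\le\delta\,\mathrm{OPT}_k$. ∎

## 3 Storage and Verification Framework

We now describe a family of communication problems that reduce to MaxAgree. Let $d$, $r$ and $1/\sigma$ be powers of two, and let $\ell\ge1$ be an integer. Put

$$s=\sigma d,\qquad S=\ell s,\qquad m=2^{\ell-1}d,\qquad L=rm.$$

Here $\sigma$ will be a small constant, and $d$ plays the role of the degree. Note that $S\le\sigma m$.

**The selection problem.** Alice holds strings $a_{it}\in\{\pm1\}^m$ for $(i,t)\in[r]\times[S]$, and Bob holds strings $b_{it}$. Each party thus has $LS$ bits. A *selection* of Alice is a concatenation $(\pm a_{1t_1},\dots,\pm a_{rt_r})\in\{\pm1\}^L$, and Bob's selections are defined in the same way. A *combination* is the entrywise product of a selection of Alice and one of Bob.

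A *$q$-verifier* is a public list of at most $qL$ Boolean constraints, each of arity at most $q$, on inputs $w_1,\dots,w_L$ and auxiliary variables. Each input occurs in exactly one constraint. Let $\mathrm{unsat}(w)$ be the least number of violated constraints over all auxiliary values, divided by $L$. This function is 1-Lipschitz.

Given $0<\beta<\varepsilon\le1$, an instance is

- **Yes** if some combination $w$ has $\mathrm{unsat}(w)\le\beta$;
- **No** if every combination $w$ has $\mathrm{unsat}(w)\ge\varepsilon$.

A distribution on instances is *balanced* if each party's input, taken alone, is uniform.

The reduction has three components, whose proofs are in Appendix A. The first stores $S$ strings as the near-maximizers of a matrix whose rows have expected $\ell_1$-norm at most $d$.

**Lemma 3.** *(Storage.) Let $\sigma\le1/16$ and $s\ge4$. There is a randomized map from $S$ strings in $\{\pm1\}^m$ to a matrix $\mathbf M\in[-1,1]^{m\times m}$ with the following properties, when the strings are independent and uniform. Let $\Delta(u)$ be the distance from $u$ to the nearest string or negated string. For a random variable $\eta\ge0$ with $\mathbb E\eta=O(s^{-1/2}+\sigma^{1/2})$:*

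1. *Every $u\in\{\pm1\}^m$ satisfies $\|\mathbf M^\top u\|_1\le(1-\Delta(u)^4/16+\eta)\,m\sqrt d$. If $\Delta(u)=0$, then $\|\mathbf M^\top u\|_1\ge(1-\eta)\,m\sqrt d$.*
2. *The entries are pairwise independent, and mutually independent within each row and each column. Also $\mathbb E|M_{ij}|\le d/m$.*
3. *The map also yields a matrix $\mathbf M^+$ with $|M_{ij}|\le M^+_{ij}\le1$ and $\|\mathbf M^+-p_0\mathbf 1\mathbf 1^\top\|_\square\le\eta m\sqrt d$, for a fixed $p_0\in[0,d/m]$.*

The second component evaluates a verifier at the same scale.

**Lemma 4.** *(Verification.) For every $q$ there is $C_1\ge1$, and for every $\varepsilon'>0$ there is then $C_2$, such that the following holds for large $d$. Each $q$-verifier yields a number $\tau_0$ and a matrix $\mathbf C$ with entries in $[-1,1]$. The matrix has at most $C_2L$ rows and columns, each of $\ell_1$-norm at most $C_2d$. For all $a,b\in\{\pm1\}^L$,*
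$$\tau_0-C_1\mathrm{unsat}(a\odot b)-\varepsilon'\ \le\ \frac{\max_z\|\mathbf C^\top(a,b,z)\|_1}{L\sqrt d}\ \le\ \tau_0-\tfrac12\mathrm{unsat}(a\odot b)+\varepsilon',$$
*where $z$ ranges over signs for the rows after the first $2L$.*

The third component makes additional clusters useless. Let $G_0$ be a signed graph with $n'$ vertices per side, edge set $E_0$ and matrix $\mathbf B_0$. Its *$(D,h)$-anchoring* adds vertex sets $U_+,U_-,V_+,V_-$ of size $h$. All pairs in $U_\epsilon\times V_{\epsilon'}$ become edges of sign $\epsilon\epsilon'$. Each vertex of $G_0$ gets '+' edges to $D$ vertices in each of the two opposite anchor sets. These edges are assigned cyclically, so no anchor receives more than $\lceil n'D/h\rceil$ of them.

**Lemma 5.** *(Anchoring.) Suppose that $|E_0|\le n'D$, $h\ge\max\{D,15\}$ and $h^2\ge30n'D$. For every $k\ge2$, the anchored graph satisfies*
$$0\le\mathrm{OPT}_k-\Big(4h^2+2n'D+\frac{|E_0|+\|\mathbf B_0\|_\square}2\Big)\le\sum_v(\deg_{G_0}v-D)_+ .$$

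Algorithm 1 combines the three. It needs no communication: Bob generates the edges in his own columns, and Alice generates all others.

> **Algorithm 1: From selection to BCC**
>
> **Input:** a selection instance, a size $n$, and a mode (*sparse* or *complete*).
>
> 1. Each party applies Lemma 3 for every $i\in[r]$, obtaining block-diagonal $L\times L$ matrices $\mathbf M_A$ and $\mathbf M_B$.
> 2. Form $\mathbf A$ by appending $2L$ columns to $\mathbf C$. They contain $\mathbf M_A$ in the rows of $a$, then $\mathbf M_B$ in the rows of $b$, and zeros elsewhere.
> 3. Let $n'\in\{\lfloor n/100\rfloor,\lfloor n/100\rfloor+1\}$ have the parity of $n$. Repeat each row and column of $\mathbf A$ exactly $T$ times, with $T$ as large as fits in an $n'\times n'$ matrix. Pad with zeros.
> 4. Round the entries independently to obtain $\mathbf B_0$. In sparse mode, $x$ becomes $\mathrm{sign}(x)$ with probability $|x|$, and $0$ otherwise. In complete mode, it becomes a random sign with mean $x$.
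> 5. Return the $(D,h)$-anchoring. In sparse mode, use $D=\lceil C_3Td\rceil$ and $h=\lceil\sqrt{30n'D}\rceil$ for a large constant $C_3$, and pad with isolated vertices. In complete mode, use $D=h=(n-n')/2$.

**Theorem 2.** *(Reduction.) For all $q$ and $\varepsilon$ there are positive constants $\sigma,\beta,c,d_0$ with the following property. Let $d\ge d_0$, and assume one of*

- **(S)** $\ L\le cn$, $\ d\le c\delta^{-2}$ *and* $\alpha\le d/L\le c$;
- **(C)** $\ L^2/d\le c\min\{n,\delta^{-2}\}$.

*Then, for every $q$-verifier, the selection problem has a randomized protocol of cost $O(\mathsf R+1)$ and a quantum protocol of cost $O(\mathsf Q+1)$. Under every balanced distribution, the probability of rejecting a Yes instance or accepting a No instance is at most $0.05$.*

We prove Theorem 2 in the rest of this section. Hidden constants depend only on $q$ and $\varepsilon$. The constants $c$ and $d_0$ are chosen last.

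**The gap in $\mathbf A$.** Put $g=(\varepsilon/3)^4/64$, $\beta=g/C_1$ and $\varepsilon'=g/4$. Let $\eta_A$ and $\eta_B$ be the averages of $\eta$ over each party's blocks. Take $\sigma$ small and $d_0$ large, so that $\mathbb E\eta\le g/800$. Then $\eta_A+\eta_B\le g/4$ with probability at least $0.99$. Assume this event. By construction,

$$\|\mathbf A\|_\square=\max_{a,b,z}\big(\|\mathbf M_A^\top a\|_1+\|\mathbf M_B^\top b\|_1+\|\mathbf C^\top(a,b,z)\|_1\big).$$

In a Yes instance, the two witnessing selections give at least $(2+\tau_0-3g/2)L\sqrt d$.

In a No instance, take any $a,b$, at distances $\Delta_a,\Delta_b$ from the nearest selections. Then $\Delta_a+\Delta_b+\mathrm{unsat}(a\odot b)\ge\varepsilon$, so one of these terms is at least $\varepsilon/3$. By Lemma 3 and convexity,
$$\|\mathbf M_A^\top a\|_1\le(1-\Delta_a^4/16+\eta_A)L\sqrt d,$$
and likewise for Bob. With Lemma 4, the total is at most $(2+\tau_0-7g/2)L\sqrt d$. Hence, for $\tau=2+\tau_0-5g/2$,

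$$\text{Yes}\Rightarrow\|\mathbf A\|_\square\ge(\tau+g)L\sqrt d,\qquad \text{No}\Rightarrow\|\mathbf A\|_\square\le(\tau-g)L\sqrt d.\tag{1}$$

Both (S) and (C) imply $L\le cn$, so $T=\Theta(n/L)$. Step 3 multiplies the norm by $T^2$, and the margin in (1) becomes
$$\Gamma=gT^2L\sqrt d=\Theta(n^2\sqrt d/L).$$

By Bernstein's inequality and a union bound over sign vectors, with probability $0.99$ step 4 changes the norm by

$$O(\sqrt{nv}+n),\tag{2}$$

where $v$ is the sum of the rounding variances.

**Case (C).** Use complete mode. The output is a complete $n\times n$ graph. Lemma 5 applies with $|E_0|=n'^2$ and zero right-hand side. The rounding error is $O(n^{3/2})=O(\sqrt c\,\Gamma)$. The estimation error is at most $\delta n^2=O(\sqrt c\,\Gamma)$.

**Case (S).** Use sparse mode. By Lemma 3(2), $\sum|A_{ij}|$ has mean and variance $O(Ld)$, and its mean is the same for all balanced distributions. So, with probability $0.99$, this sum is $O(Ld)$ and $|E_0|$ is within $O(T^2\sqrt{Ld})=O(\Gamma/\sqrt L)$ of a fixed number. In particular, $|E_0|\le n'D$ for large $C_3$. The rounding error (2) is $O(T^{3/2}L\sqrt d)=O(\sqrt c\,\Gamma)$.

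The $\ell_1$-norm of each row and column of $\mathbf A$ has mean and variance $O(d)$. Thus each degree in $G_0$ has mean $O(Td)\le D/2$ and variance $O(T^2d)$. The inequality $(x-D/2)_+\le x^2/(2D)$ gives $\mathbb E(\deg v-D)_+=O(T)$. With probability $0.99$, the right-hand side of Lemma 5 is therefore $O(Tn)=O(\Gamma/\sqrt d)$.

Finally, $D=\Theta(nd/L)$ and $h=\Theta(n\sqrt{d/L})$. For large $C_3$, the anchors alone supply $4h^2\ge n^2d/L\ge\alpha n^2$ edges. For small $c$, we have $D\le h$ and $n'+2h\le n$. The graph has $O(n^2d/L)$ edges, so the estimation error is $O(\delta\sqrt d\,\Gamma)=O(\sqrt c\,\Gamma)$.

In both cases, for small $c$ and large $d_0$, the errors total less than $\Gamma/2$. The parties run the estimation protocol a constant number of times, so that the median is accurate with probability $0.99$. Bob compares it with a fixed threshold and announces the outcome. At most five events of probability $0.01$ were excluded. This proves Theorem 2. ∎

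## 4 Our Lower Bound for Randomized Protocols

**Theorem 3.** *(Randomized protocols.) There are absolute constants $\delta_0,n_0>0$ such that, for all $\delta\le\delta_0$, $n\ge n_0$, $\alpha\in[0,1]$ and $k\ge2$,*
$$\mathsf R=\Omega(\Phi(N,\delta)).$$

We need strings that a verifier can recognize but that two parties cannot.

**Fact 1** (Gallager [18])**.** *For each $\xi\in\{1/2,1/4,\dots\}$ there is $\gamma_0>0$ such that the following holds for all large powers of two $m$. Some $\xi m\times m$ matrix over $\mathbb F_2$, with four ones per column, has no nonzero kernel vector of weight below $\gamma_0m$.*

Let $\mathcal K\subseteq\{\pm1\}^m$ be the row space of this matrix, written multiplicatively. Its words are generated by a *seed* of $\xi m$ signs, and each coordinate is a product of four seed signs.

A *mask* is a uniform word of $\mathcal K$ in which every coordinate is flipped independently with probability $\beta/2$. With probability $1-e^{-\Omega(m)}$, at most $\beta m$ coordinates are flipped. The product of the coordinates in a nonempty set $I$ has mean $(1-\beta)^{|I|}$ if $I$ is the support of a kernel vector, and mean $0$ otherwise. Hence, for a constant $\gamma>0$,

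$$|\mathbb E\,\chi(\text{mask})|\le2^{-\gamma m}\quad\text{for every nontrivial character }\chi.\tag{3}$$

Take $r=1$, so that $L=m$. Let $\mathcal D_0$ be the uniform distribution on instances. Let $\mathcal D_1$ be the same, except that $b_t=a_t\odot\text{mask}$ for one uniformly chosen $t\in[S]$. Both distributions are balanced.

**Lemma 6.** *A protocol that exchanges $\Lambda$ bits distinguishes $\mathcal D_0$ from $\mathcal D_1$ with advantage at most*
$$\frac{2(\Lambda/S+2)}{\gamma m}+2^{-\gamma m/2}.$$

*Proof.* We may fix the randomness. The protocol then partitions the inputs into at most $2^\Lambda$ rectangles. Fix a nonempty one, $\mathcal R=\mathcal A\times\mathcal B$.

Let $f_t$ be the density of $a_t$, relative to the uniform measure, when Alice's input is uniform in $\mathcal A$. Define $g_t$ from $\mathcal B$ in the same way. Subadditivity of entropy gives
$$\sum_t\big(\mathbb Ef_t\log f_t+\mathbb Eg_t\log g_t\big)\le\log\frac1{\mathcal D_0(\mathcal R)}.$$

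Obtain $f'_t,g'_t$ by setting all values above $2^{\gamma m/2}$ to zero. Since $x\log x\ge-1$,
$$1-\mathbb Ef'_t\le\frac{\mathbb Ef_t\log f_t+1}{\gamma m/2},\qquad \mathbb Ef_t'^2\le2^{\gamma m/2},$$
and similarly for $g_t'$. For uniform $u$, (3) and Parseval's identity give
$$\mathbb E\,f_t(u)g_t(u\odot\text{mask})\ge\mathbb E\,f'_t(u)g'_t(u\odot\text{mask})\ge\mathbb Ef'_t\,\mathbb Eg'_t-2^{-\gamma m/2}.$$

The average of the left side over $t$ is $\mathcal D_1(\mathcal R)/\mathcal D_0(\mathcal R)$. Therefore
$$\mathcal D_0(\mathcal R)-\mathcal D_1(\mathcal R)\le\mathcal D_0(\mathcal R)\Big(\frac{S^{-1}\log(1/\mathcal D_0(\mathcal R))+2}{\gamma m/2}+2^{-\gamma m/2}\Big).$$
The right side is nonnegative. Sum it over all rectangles, and use that the entropy of the transcript is at most $\Lambda$. ∎

*Proof of Theorem 3.* Take $\xi=1/2$ and $\varepsilon=0.01$. The verifier has a seed as its auxiliary variables, and requires each $w_j$ to equal the corresponding coordinate of the generated word. It is a 5-verifier, and $\mathrm{unsat}(w)$ is the distance from $w$ to $\mathcal K$. Let $\sigma,\beta,c$ be given by Theorem 2.

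Under $\mathcal D_1$ the instance is Yes with probability $1-o(1)$. Under $\mathcal D_0$ each of the $2S^2$ combinations is uniform. So the instance is No except with probability $2S^22^{(H(0.01)-1/2)m}=o(1)$. By Theorem 2 and Lemma 6, $\mathsf R=\Omega(LS)$ whenever $d$ is large and (S) or (C) holds.

It remains to choose the parameters. Put $\mu=\delta^2N=\min\{\delta^2n,1/\alpha\}$.

If $\mu\ge2/c$, let $d$ and $2^{\ell-1}$ be the largest powers of two not exceeding $c\delta^{-2}$ and $\mu$, respectively. Then (S) holds, and $LS=\Omega(N\delta^{-2}\log\mu)$.

If $\mu<2/c$, let $\ell=1$, and let $d$ be the largest power of two not exceeding $c\min\{n,\delta^{-2}\}$. Then (C) holds, and $LS=\Omega(N^2)=\Omega(\Phi(N,\delta))$. ∎

## 5 A Lower Bound for Quantum Protocols

**Theorem 4.** *(Quantum protocols.) There are absolute constants $C,\delta_0,n_0>0$ such that, for all $\delta\le\delta_0$, $n\ge n_0$, $\alpha\in[0,1]$ and $k\ge2$,*
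$$\mathsf Q=\Omega\big(\Phi(N,\delta)/\log^C(1/\delta)\big).$$
*If $\delta^2N\ge\log^C(1/\delta)$, then $\mathsf Q=\Omega(\Phi(N,\delta))$.*

The instances of Sec. 4 do not suffice, because Grover search finds the special index in $O(\sqrt S)$ steps. We offset this speedup by hiding about $S^2$ candidates in the same number of input bits. Each candidate is secret-shared among $r=\Theta(\log S)$ strings, and the optimal clustering reassembles the shares.

Call the parameters *admissible* if $r$ is the least power of two with $r\ge5\log S$, and $m\ge S\log^{C_4}S$. The constant $C_4$ comes from the next lemma.

**Lemma 7.** *There are absolute constants $q,\varepsilon$ and $C_4\ge1$ with the following property. Fix $\sigma$ and a small enough $\beta>0$. For all admissible parameters with $d$ large, there are a $q$-verifier and distributions $\mathcal Z_0,\mathcal Z_1$ on $\{\pm1\}^{LS}$ such that:*

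1. *Let Alice's input be uniform, and let Bob's be its product with an independent $z\sim\mathcal Z_j$. With probability at least $0.85$, the instance is No if $j=0$ and Yes if $j=1$.*
2. *Every character $\chi$ satisfies $|\mathbb E_{\mathcal Z_0}\chi-\mathbb E_{\mathcal Z_1}\chi|\le2^{1-\gamma LS/32}$, where $\gamma>0$ depends only on $\beta$.*

We prove the lemma in Sec. 5.1, after deriving the theorem.

**Fact 2** ([23], see also [30])**.** *The matrix of acceptance probabilities of a $\Lambda$-qubit protocol with shared entanglement, on input sets $\mathcal A$ and $\mathcal B$, has trace norm at most $4^\Lambda\sqrt{|\mathcal A||\mathcal B|}$.*

*Proof of Theorem 4.* Apply Theorem 2 with the constants $q,\varepsilon$ of Lemma 7. Its conclusion remains true if $\beta$ is decreased. Suppose that the parameters are admissible and satisfy (S) or (C).

The two input distributions are balanced. Hence a protocol with $\Lambda=O(\mathsf Q+1)$ qubits distinguishes them with advantage at least $0.6$. Their difference, viewed as a matrix, is diagonalized by the characters and has spectral norm at most $2^{-LS}\cdot2^{1-\gamma LS/32}$. By Fact 2,
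$$0.6\le4^\Lambda\,2^{1-\gamma LS/32},\qquad\text{so}\qquad\mathsf Q=\Omega(LS).$$

We now find admissible parameters. Let $C_5=4C_4+4$, let $d$ be large, and let $\mu\ge\log^{C_5}d$. Regard $r$ as a function of $\ell$, and take the largest $\ell$ with $r2^{\ell-1}\le\mu$. Increasing $\ell$ by one at most quadruples this product, so
$$\mu/4<L/d\le\mu.$$
Also $\log S\le\log d+\log\ell\le2\mu^{1/C_5}$. It follows that
$$2^{\ell-1}\ge\mu/(4r)\ge\sqrt\mu\ge\ell\log^{C_4}S.$$
Thus the parameters are admissible, and $LS=\Omega(\mu d^2\log\mu)$.

Suppose first that $\delta^2N\ge\log^{2C_5}(1/\delta)$. Take $\mu=\delta^2N$, and let $d$ be the largest power of two not exceeding $c\delta^{-2}$. Then (S) holds and $LS=\Omega(\Phi(N,\delta))$.

Otherwise, put $n_*=\min\{n,\delta^{-2}\}$. Let $d$ be the largest power of two not exceeding $cn_*/\log^{2C_5}n_*$, and take $\mu=\log^{C_5}d$. Then (C) holds and $LS=\Omega(n_*^2/\log^{4C_5}(1/\delta))$. In this case $\Phi(N,\delta)=O(N^2)=O(n_*^2\log^{4C_5}(1/\delta))$. The theorem follows with $C=8C_5$. ∎

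### 5.1 Proof of Lemma 7

We use three known results.

**Fact 3** ([27] and linear programming duality, see [7])**.** *For an absolute $c_1>0$ and every $M$, there are distributions $\Omega_0,\Omega_1$ on $\{0,1\}^M$ with the same marginals on every set of at most $c_1\sqrt M$ coordinates, such that $\Omega_0(\mathbf 0)-\Omega_1(\mathbf 0)\ge0.9$.*

**Fact 4** (Spielman [31])**.** *There are systematic binary codes of constant rate and constant relative distance with encoding circuits of linear size.*

**Fact 5** (short PCPs of proximity [5, 14], see also [26])**.** *For every $\varepsilon>0$ there is $q'$ with the following property. Every Boolean circuit of size $t$ has a list of $O(t\log^{q'}t)$ constraints of arity at most $q'$, on its inputs and additional variables. An accepted input extends to an assignment satisfying all of them. If an input is at distance more than $\varepsilon$ from every accepted input, each extension violates at least half of them.*

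**Placing the shares.** Call the pairs $(i,t)\in[r]\times[S]$ *cells*, and let $M=\lceil(4S/c_1)^2\rceil$. For each *name* $e\in[M]$ and each $i\in[r]$, choose one cell $(i,t_i(e))$ independently and uniformly. We claim that some outcome has both properties below.

- **(P1)** Each cell is chosen by at most $2M/S$ names.
- **(P2)** For every set $K$ of at most $rS/32$ cells, fewer than $4S$ names have more than $r/2$ of their cells in $K$.

By Chernoff's bound, (P1) fails with probability at most $rS\exp(-M/(3S))=o(1)$. For fixed $K$, a name has more than $r/2$ cells in $K$ with probability at most $(\mathrm e/16)^{r/2}\le2^{-r}$. Since $M\le2^{r/2}$, property (P2) fails with probability at most $2^{rS}(M2^{-r})^{4S}\le2^{-rS}$. Fix an outcome with both properties.

Identify $[r]$ with distinct nonzero elements of the field $\mathbb F_{2r}$. Given *secrets* $\omega\in\{0,1\}^M$, choose independent uniform polynomials $P_e$ of degree at most $r/2$ with $P_e(0)=\omega_e$, as in Shamir's scheme [29].

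The *message* $y_{it}$ of a cell lists the records $(e,P_e(i))$ of all names with $t_i(e)=t$. We pad it with records of the dummy name $0$. By (P1), all messages can be given the same length $\lambda=\Theta(S\log S)$. We will take $C_4\ge2$, so that $\lambda=o(m)$.

**Encoding the messages.** Pad the code of Fact 4 with constant coordinates. This gives an encoder $\mathrm{Enc}:\{0,1\}^\lambda\to\{\pm1\}^{\lambda'}$, where $\lambda'=\Theta(\lambda)$ is a power of two. Distinct codewords are at distance between an absolute $\zeta>0$ and $1/2$.

Choose $\xi$ in Fact 1 and $\kappa\in(0,1/4)$ so that $\xi+H(2\kappa)\le H(\zeta)/2$. Let $\mathcal N$ be the set of strings within distance $2\kappa$ of $\mathcal K\cup-\mathcal K$. Then $|\mathcal N|\le2^{1+H(\zeta)m/2}$.

For a map $\pi:[m]\to[\lambda']$ whose fibers have equal size, put $\hat y=\mathrm{Enc}(y)\circ\pi\in\{\pm1\}^m$. If $\pi$ is random and $y\ne y'$, then $\hat y\odot\hat y'$ is uniform among the strings of its weight. There are at least $2^{H(\zeta)m}/(m+1)$ such strings. By a union bound over $2^{2\lambda}$ pairs, we can fix $\pi$ so that

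$$\hat y\odot\hat y'\notin\mathcal N\quad\text{whenever }y\ne y'.\tag{4}$$

To sample from $\mathcal Z_j$, draw $\omega\sim\Omega_j$ and then the messages. Output
$$z_{it}=\hat y_{it}\odot\text{mask}_{it},$$
with independent masks.

**Property 2.** Let $K$ be the set of cells on which $\chi$ is nontrivial. If $|K|>rS/32$, then (3) bounds both expectations by $2^{-\gamma m|K|}\le2^{-\gamma LS/32}$ in absolute value.

Suppose that $|K|\le rS/32$. Any $r/2$ values $P_e(i)$ are uniform, regardless of $\omega_e$. By (P2), the law of the messages in $K$ therefore depends on fewer than $4S$ coordinates of $\omega$. By Fact 3, the two expectations are equal.

**The verifier.** Consider a circuit whose input consists of words $c_1,\dots,c_r\in\{\pm1\}^{\lambda'}$, a name $e$, and a polynomial $P$ of degree at most $r/2$. It accepts if $e\ne0$, $P(0)=1$, and each $c_i$ encodes a message that contains the record $(e,P(i))$. Its size is $O(r\lambda)$. The words make up at least half of its input.

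Apply Fact 5 with $\varepsilon=\kappa/12$, and set $C_4=q'+2$. Admissibility ensures that there are at most $L$ constraints. Repeat them equally often, until their number is between $L$ and $2L$. All their variables are auxiliary variables of our verifier.

Add $r$ seeds, generating words $k_1,\dots,k_r\in\mathcal K$, and the $L$ *link* constraints
$$w_i(j)=c_i(\pi(j))\,k_i(j),\qquad i\in[r],\ j\in[m],$$
where $w_i$ is the $i$th segment of $w$. This is a $q$-verifier with $q=\max\{q',6\}$.

**Property 1.** Assume $\beta\le\kappa$. With probability $1-o(1)$, every mask has at most $\beta m$ flipped coordinates, and

$$a_{it}\odot b_{it'}\odot\hat y\notin\mathcal N\quad\text{for all }i,\ t\ne t'\text{ and }y.\tag{5}$$

Indeed, $a_{it}\odot b_{it'}$ is uniform, so (5) fails with probability at most $rS^22^{\lambda+1-m/2}$. Assume both events. By Fact 3, it suffices to show that the instance is Yes if $\omega\ne\mathbf 0$ and No if $\omega=\mathbf 0$.

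If $\omega_e=1$, let both parties select the cells of $e$. Assign the true codewords and seeds, the name $e$, the polynomial $P_e$, and a valid proof. Only links at flipped coordinates fail, so the instance is Yes.

Conversely, suppose that a combination $w$ has $\mathrm{unsat}(w)<\varepsilon$, and take the best auxiliary values. Fewer than half of the constraints from Fact 5 fail. So $(c_1,\dots,c_r)$ is within distance $2\varepsilon$ of the words of an accepted input
$$(\mathrm{Enc}(y'_1),\dots,\mathrm{Enc}(y'_r),e,P).$$
Fewer than $\varepsilon L$ links fail. Hence the distance from $w_i\odot\hat y'_i$ to $\mathcal K$ averages at most $3\varepsilon=\kappa/4$ over $i$. It is at most $\kappa$ for at least $3r/4$ indices.

For such an index, write $w_i=\pm a_{it}\odot b_{it'}$. By (5), $t=t'$, so $w_i=\pm z_{it}$. Then $\hat y_{it}\odot\hat y'_i\in\mathcal N$, and (4) gives $y'_i=y_{it}$. The record $(e,P(i))$ is thus genuine, and $P(i)=P_e(i)$.

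The two polynomials agree at more than $r/2$ points, so they are equal and $\omega_e=1$. Consequently the instance is No when $\omega=\mathbf 0$. ∎

## 6 Consequences

The matrix $\mathbf A$ of Sec. 3 can also be turned into an unsigned graph. The details are in Appendix B.

**Theorem 5.** *(Max-Cut.) The bounds of Theorems 3 and 4 also hold for estimating the maximum cut of a simple $n$-vertex graph within additive error $\delta\max\{|E|,\alpha n^2\}$.*

The case $\alpha=0$ covers relative error $\delta$, and $\alpha=1$ is the usual dense model. The following statements apply to $k$-BCC, BCC and Max-Cut.

**Streams.** A $p$-pass algorithm can be simulated by exchanging its memory $2p$ times. Estimating the value therefore takes $\Omega(\Phi(N,\delta)/p)$ bits of memory, even in insertion-only streams. For small constant $\delta$ on general graphs this is $\Omega(n\log n/p)$, and that bound holds for quantum memory too.

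**Entry queries.** Take $\alpha=1$ and $n=\lceil\delta^{-2}\rceil$. A quantum query can be simulated with $O(\log n)$ qubits [10]. Hence $\delta^{-4}/\mathrm{polylog}(1/\delta)$ quantum queries are necessary. A classical query costs $O(1)$ bits, because both parties can run the algorithm with shared coins. So the non-adaptive bound $\Omega(\delta^{-4})$ of [20] also holds for adaptive algorithms.

**Matrix–vector products.** With the same parameters, multiplying the input matrix by a vector of $O(\log n)$-bit integers costs $O(n\log n)$ bits. Thus $\Omega(\delta^{-2}/\log(1/\delta))$ adaptively chosen products are necessary. Up to the logarithm, this is the number of singular vectors computed in [3].

## 7 Conclusions

For fixed $k$ and every density, we determined the randomized communication needed to estimate the optimum of $k$-BCC. On general graphs we did so for unconstrained BCC as well. In these settings one message of random samples is optimal, and quantum protocols improve on it by at most a factor polylogarithmic in $1/\delta$.

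Two such polylogarithmic gaps remain on dense graphs: one for quantum protocols, and one for an unbounded number of clusters. Our constant $\delta_0$ is also very small, so the results do not address coarse approximations.

## Appendix A: Framework Guarantees

Throughout, $\nu(w)=\mathbb E|\langle\epsilon,w\rangle|$ for a uniform sign vector $\epsilon$. Note that $\|w\|_\infty\le\nu(w)\le\|w\|_2$.

### Proof of Lemma 3

Put $\theta=s^{-1/2}$ and $p=2^{1-\ell}=d/m$. For $z\in\{\pm1\}^{\ell\times s}$, define
$$\psi_j(z)=\sin\Big(\theta\sum_{t=1}^sz_{jt}\Big),\qquad F_\pm=\prod_{j=1}^\ell\frac{1\pm\psi_j}2.$$
Expanding the products gives
$$f:=F_+-F_-=p\sum_{|J|\text{ odd}}\ \prod_{j\in J}\psi_j,\qquad f^+:=F_++F_-=p\sum_{|J|\text{ even}}\ \prod_{j\in J}\psi_j.$$
We have $|f|\le f^+\le1$ and $\mathbb Ef^+=p$.

Since $\psi_j=\mathrm{Im}\prod_t(\cos\theta+\mathrm iz_{jt}\sin\theta)$, its Fourier coefficients are supported on sets of odd size. On singletons they equal
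$$\rho=\cos^{s-1}\theta\,\sin\theta\in[\theta/3,\theta].$$
All others are at most $\rho\tan^2\theta\le\rho\theta$ in absolute value. The functions $\psi_j$ depend on disjoint variables. Therefore
$$f=p\rho\sum_{j,t}z_{jt}+f_1,\qquad f^+=p+f_2,$$
where all Fourier coefficients of $f_1$ and $f_2$ are at most $p\rho\theta$ in absolute value. By orthogonality, $\mathbb Ef_1^2\le p$ and $\mathbb Ef_2^2\le p$.

Let $\mathbf X\in\{\pm1\}^{m\times S}$ have the given strings as its columns, and let $\mathbf Y$ be an independent uniform matrix of the same size. Denote their rows by $x_i$ and $y_j$. Define
$$M_{ij}=\frac{f(x_i\odot y_j)}{\rho\sqrt d},\qquad M^+_{ij}=\frac{f^+(x_i\odot y_j)}{\rho\sqrt d},\qquad p_0=\frac p{\rho\sqrt d}.$$
The entries lie in $[-1,1]$, because $\rho\sqrt d\ge1/(3\sqrt\sigma)\ge1$. Property 2 follows from the corresponding independence of the uniform vectors $x_i\odot y_j$.

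Write $\mathbf M=(\sqrt d/m)\mathbf X\mathbf Y^\top+\mathbf M_1$ and $\mathbf M^+=p_0\mathbf 1\mathbf 1^\top+\mathbf M_2$. Put $e_i=\|\mathbf M_i\|_\square/(m\sqrt d)$. By Lemma 8 in Appendix C,
$$\mathbb Ee_i\le\theta+\frac{14}{\rho\sqrt d}\le s^{-1/2}+42\sqrt\sigma.$$

Next let
$$e_X=\sup_{\|w\|_2\le1}\big|\,\|\mathbf Xw\|_1/m-\nu(w)\big|,$$
and define $e_Y$ in the same way. These two variables are independent. By Lemma 2(2), each has mean at most $6\sqrt{S/m}\le6\sqrt\sigma$. Set
$$\eta=e_1+e_2+e_X+e_Y(1+e_X).$$
This has the required mean, and Property 3 holds.

Fix $u\in\{\pm1\}^m$ and let $w=\mathbf X^\top u/m$. Then
$$\|w\|_\infty=1-2\Delta(u),\qquad \|w\|_2\le\sup_{\|v\|_2=1}\|\mathbf Xv\|_1/m\le1+e_X.$$
Since $\mathbf M^\top u=\sqrt d\,\mathbf Yw+\mathbf M_1^\top u$,
$$\Big|\frac{\|\mathbf M^\top u\|_1}{m\sqrt d}-\nu(w)\Big|\le e_1+e_Y(1+e_X).$$
If $\Delta(u)=0$, then $\nu(w)\ge\|w\|_\infty=1$. In general, Lemma 9 applied to $w/(1+e_X)$ gives $\nu(w)\le1-\Delta(u)^4/16+e_X$. This proves Property 1. ∎

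### Proof of Lemma 4

We first normalize the verifier by standard steps.

Substitute $w_j=a_jb_j$, and replace each auxiliary variable $z$ by $zz_0$ for one new variable $z_0$. Every constraint is now invariant under negating all its variables.

Give each occurrence of an auxiliary variable its own copy. Join the copies by equality constraints along a bounded-degree graph of edge expansion at least 1 [28]. This preserves the least number of violated constraints, because changing all copies to their majority value never hurts.

Finally, express each constraint by a constant number of *not-all-equal* (NAE) triples with new variables. To do so, regard one of its variables $x_0$ as the constant false and write the constraint as a 3-CNF with additional variables. A clause $x\vee y\vee z$ becomes $\mathrm{NAE}(x,y,u)\wedge\mathrm{NAE}(-u,z,x_0)$, and a negation $y=-x$ becomes $\mathrm{NAE}(x,x,y)$.

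Pad with triples on new variables until the number $J$ of triples is a multiple of $d$. For a constant $C_1=C_1(q)$, we have $J\le C_1L$, and each variable occurs at most $C_1$ times. For given $a,b$, the least number of violated triples lies between $L\,\mathrm{unsat}(a\odot b)$ and $C_1L\,\mathrm{unsat}(a\odot b)$.

Let $K\ge C_1$ be a large integer. The $L^1$ Berry–Esseen bound [13] gives
$$\big|\nu(y)-\sqrt{2/\pi}\,\|y\|_2\big|\le3\sum_i|y_i|^3/\|y\|_2^2\le3\|y\|_\infty.$$
Together with Lemma 2(1), it shows that some $\boldsymbol\Xi\in\{\pm1\}^{3d\times Kd}$ satisfies, for all $y\in[-1,1]^{3d}$,
$$\Big|\frac{\|\boldsymbol\Xi^\top y\|_1}{Kd}-\sqrt{2/\pi}\,\|y\|_2\Big|\le21\sqrt{d/K}+3.$$

Divide the triples into groups of $d$. For a group and an assignment $x$, let $y(x)\in\{0,\pm1\}^{3d}$ list the three half-differences $(x_i-x_j)/2$ of each triple. If $v$ triples of the group are violated, then $\|y(x)\|_2^2=2(d-v)$.

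The group contributes to $\mathbf C$ the $Kd$ columns of the linear map
$$x\mapsto\frac{\sqrt\pi}{2K}\,\boldsymbol\Xi^\top y(x).$$
Their entries are at most $C_1/K\le1$ in absolute value. Their contribution to $\|\mathbf C^\top x\|_1$ is
$$d^{3/2}\big(\sqrt{1-v/d}\pm(21K^{-1/2}+3d^{-1/2})\big).$$

Use $1-t\le\sqrt{1-t}\le1-t/2$ and sum over the groups. For large $K$ and $d$, this gives the claimed inequalities with $\tau_0=J/L$. The matrix has $O(L)$ rows and columns, each with $O(d)$ nonzero entries. ∎

### Proof of Lemma 5

Consider clusterings with two clusters, one containing $U_+\cup V_+$ and the other $U_-\cup V_-$. If sign vectors $x,y$ describe the remaining vertices, the number of agreements is
$$4h^2+2n'D+(|E_0|+x^\top\mathbf B_0y)/2.$$
This gives the first inequality. It also shows that an optimal $k$-clustering has at most $3n'D\le h^2/10$ disagreements.

Fix an optimal $k$-clustering. Some vertex of $U_+$ is incident to at most $h/10$ disagreements. Its cluster $C_+$ satisfies
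$$|V_+\setminus C_+|+|V_-\cap C_+|\le h/10.$$
Define $C_-$ symmetrically. These clusters are distinct.

Every anchor has at most $h/30+1\le h/10$ neighbors in $G_0$. A vertex of $U_+$ outside $C_+$ would have at least $0.9h$ disagreements, and at most $0.2h$ after moving to $C_+$. By optimality, $U_+\subseteq C_+$, and likewise $U_-\subseteq C_-$. The same comparison then gives $V_\pm\subseteq C_\pm$.

Now move the vertices outside $C_+\cup C_-$ into $C_+$, one at a time. Moving $v$ gains $D$ agreements with anchors and loses at most $\deg_{G_0}v$ others. The result has the form considered first, which proves the second inequality. ∎

## Appendix B: Proof of Theorem 5

It suffices to prove Theorem 2 for Max-Cut. Construct $\mathbf A$ as before, and assume $\eta_A+\eta_B\le g/4$, so that (1) holds. Let $I$ be the set of its rows and columns, and put
$$\bar{\mathbf A}=\begin{pmatrix}0&\mathbf A\\\mathbf A^\top&0\end{pmatrix}.$$

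Define a positive semidefinite $I\times I$ matrix $\mathbf P_0$ as a sum of constant blocks:

- for each group of triples, a block of ones on its variables together with its columns;
- for each storage matrix, a block with entries $p_0$ on its $m$ rows together with its $m$ columns.

Then $\mathbf 1^\top\mathbf P_0\mathbf 1=O(Ld)$. Obtain $\mathbf P$ by replacing the row–column entries of each storage block, symmetrically, by those of $\mathbf M^+$. Entrywise, $|\bar{\mathbf A}|\le\mathbf P\le C_1+1$. By Lemma 3(3),
$$\|\mathbf P-\mathbf P_0\|_\square\le2(\eta_A+\eta_B)L\sqrt d\le gL\sqrt d/2.$$

Let $C_6=2(C_1+1)$ and $T=\lfloor n/(2|I|)\rfloor=\Theta(n/L)$. Take $T$ vertices of each type $(v,\epsilon)\in I\times\{\pm1\}$, and pad with isolated vertices. Give each pair of distinct vertices of types $(v,\epsilon)$ and $(v',\epsilon')$ the weight
$$(P_{vv'}-\epsilon\epsilon'\bar A_{vv'})/C_6\in[0,1].$$
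Each weight is known to at least one party.

Given a cut, let $x_v^\pm\in[-1,1]$ be the average side of the vertices of type $(v,\pm1)$. Put $z=(x^++x^-)/2$ and $u=(x^+-x^-)/2$. The weight of the cut is exactly
$$\frac{T^2}{C_6}\big(\mathbf 1^\top\mathbf P\mathbf 1-z^\top\mathbf Pz+u^\top\bar{\mathbf A}u\big).$$

We have $z^\top\mathbf P_0z\ge0$ and $u^\top\bar{\mathbf A}u\le2\|\mathbf A\|_\square$. Both are equalities for a suitable cut with $z=0$. The maximum cut weight is therefore
$$\frac{2T^2}{C_6}\Big(\tfrac12\mathbf 1^\top\mathbf P_0\mathbf 1+\|\mathbf A\|_\square\pm\tfrac g2L\sqrt d\Big).$$
By (1), Yes and No instances lie on opposite sides of a fixed threshold, with margin $\Omega(n^2\sqrt d/L)$.

Keep each pair as an edge independently, with probability equal to its weight. With probability $0.98$, the resulting simple graph has $O(n^2d/L)$ edges and, as in (2), every cut changes by $O(T^{3/2}L\sqrt d)$. Under either (S) or (C), both this change and $\delta\max\{|E|,\alpha n^2\}$ are $O(\sqrt c)$ times the margin. The proof ends as in Sec. 3. ∎

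## Appendix C: Auxiliary Lemmas

**Proof of Lemma 2.** We may add the zero matrix to $\mathcal Y$. Then $\mathrm{dev}$ is at most the sum of the two one-sided suprema. Maurer's inequality [25] states that, for independent uniform signs,
$$\mathbb E\sup_{\mathbf Y}\sum_i\epsilon_i\phi(\mathbf Y^\top v_i)\le\sqrt2\,\mathbb E\sup_{\mathbf Y}\sum_{i,c}\epsilon_{ic}(\mathbf Y^\top v_i)_c.$$
With symmetrization, this gives
$$\mathbb E\,\mathrm{dev}\le\frac{4\sqrt2}m\,\mathbb E\sup_{\mathbf Y}\sum_{i,c}\epsilon_{ic}(\mathbf Y^\top v_i)_c.$$

In case 1, the supremum is at most $\sum_j\max_c|\sum_i\epsilon_{ic}v_i(j)|$. The sub-Gaussian maximal inequality bounds its mean by $\sum_j\sqrt{2\ln(2k)\,m\,\mathbb Ev(j)^2}$.

In case 2, the supremum equals $\|\sum_i\epsilon_iv_i\|_2$, whose mean is at most $\sqrt{m\,\mathbb E\|v\|_2^2}$. ∎

**Lemma 8.** *Let $f:\{\pm1\}^S\to\mathbb R$, and let $x_1,\dots,x_m,y_1,\dots,y_m$ be independent and uniform. Then*
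$$\mathbb E\big\|(f(x_i\odot y_j))_{ij}\big\|_\square\le m^2\Big(\max|\hat f|+14\sqrt{\mathbb Ef^2/m}\Big).$$

*Proof.* For every $g:\{\pm1\}^S\to[-1,1]$, Parseval's identity gives
$$\mathbb E_x\big|\mathbb E_yf(x\odot y)g(y)\big|\le\max|\hat f|.$$
Apply Lemma 2(1) with $k=1$, $\phi=|\cdot|$ and $v=(2^{-S}f(x\odot y))_y$. It shows that
$$\sup_g\frac1m\sum_i\big|\mathbb E_yf(x_i\odot y)g(y)\big|=\sup_{u\in[-1,1]^m}\mathbb E_y\Big|\frac1m\sum_iu_if(x_i\odot y)\Big|$$
has mean at most $\max|\hat f|+7\sqrt{\mathbb Ef^2/m}$.

Now condition on the $x_i$ and apply the lemma again, with $v=(f(x_i\odot y)/m)_i$. Replacing $\mathbb E_y$ by the average over $y_1,\dots,y_m$ costs another $7\sqrt{\mathbb Ef^2/m}$. ∎

**Lemma 9.** *If $\|w\|_2\le1$, then $\nu(w)\le1-(1-\|w\|_\infty)^4/256$.*

*Proof.* Let $Z=\langle\epsilon,w\rangle$, $a=\|w\|_2^2$ and $b=\|w\|_\infty$. Since $\mathbb EZ^4=3a^2-2\sum_iw_i^4$,
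$$\mathbb E(Z^2-1)^2\ge(1-a)^2+2a(a-b^2)\ge\tfrac12(1-b^2)^2\ge\tfrac12(1-b)^2.$$

On the other hand, $\mathbb E(|Z|-1)^2\le2(1-\nu(w))$. Since $\mathbb EZ^6\le15$,
$$\mathbb E(|Z|+1)^2(Z^2-1)^2\le2\,\mathbb E(Z^6+1)\le32.$$
The Cauchy–Schwarz inequality now gives $\mathbb E(Z^2-1)^2\le8\sqrt{1-\nu(w)}$. Comparing the two estimates proves the lemma. ∎
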